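\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{times}

\theoremstyle{plain}
\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}

\title{\bf Semi-Supervised Active Clustering with Random-Weak Oracles:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In semi-supervised active clustering (SSAC), a learner recovers a hidden clustering by asking whether pairs of points belong together. Kim and Ghosh showed that, under a $\gamma$-margin condition, exact recovery remains possible when the oracle randomly replies ``not-sure''. Their analysis passes through a concentration inequality for random matrices. We prove their theorem from scratch in about one page, for the same algorithm and with the same constants. The proof rests on two facts about functions of one real variable. Convexity of $\cosh\sqrt{u}$ controls the error of a sample mean, and concavity of $u^{1/k}$ accounts for both the abstentions and the data-dependent choice of a cluster. As a by-product, the dimension of the data drops out of the sample size.
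\end{abstract}

\section{Introduction}
A few answers from an expert can turn a hard clustering problem into an easy one. Ashtiani, Kushagra and Ben-David \cite{akb} made this precise in the SSAC framework. When the clusters are separated by a margin, their algorithm estimates the center of one cluster from a small sample, finds its boundary by binary search, removes it, and repeats.

An expert may also decline to answer. Kim and Ghosh \cite{kg} adapted the algorithm to an oracle that answers each query with probability at least $q$. Their main result \cite[Theorem 1]{kg} gives explicit sample sizes that ensure exact recovery with probability $1-\delta$. To prove it, they embed the sampled vectors of $\R^m$ in symmetric matrices of order $m+1$ and invoke the matrix Hoeffding inequality. We show that no matrix theory is needed.

\subsection{Our Contributions}
We give a short proof of this theorem that uses no result beyond the inequalities of Markov and Jensen. It has two steps.

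First, the concentration of a sample mean is obtained from the chord argument that proves the scalar Hoeffding inequality, applied to the squared norm. This takes a few lines, gives the required exponent, and replaces the prefactor $m+1$ by $2$.

Second, we never count the abstentions in an individual cluster. The largest group holds at least a $1/k$ fraction of all successfully assigned samples, and one use of concavity turns this observation into exactly the rate stated in \cite{kg}. This replaces both a conditioning computation and an informal allocation argument in the original proof.

\begin{remark}
The whole proof is in Appendices \ref{app:conc} and \ref{app:proof}. Appendix \ref{app:supp} settles two questions about how the original statement should be read.
\end{remark}

\subsection{Related Work}
The two-phase outline of the analysis, and the triangle inequality that links the phases, are due to \cite{akb}. The random-weak model, the assignment probability $q^{k-1}$, the use of a binomial generating function, and the repeated queries in the binary search come from \cite{kg}, whose proof is the only earlier one we know. That paper and its sequel \cite{kg2} also treat distance-weak oracles, which are not our subject. Bressan et al.\ \cite{bclp} recover more general clusters with a different algorithm and an oracle that always answers.

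The vector inequality that we prove as Lemma \ref{lem:conc} is not new. It is a special case of a theorem of Pinelis \cite[Theorem 3.5]{pinelis}, from whom we take the idea of tracking the hyperbolic cosine of the norm. Related bounds are in \cite{ks,hayes}. The principle that the worst increment is a random sign collinear with the current sum appears in a general form in Ju\v{s}kevi\v{c}ius and \v{S}ileikis \cite[Lemma 6]{js}. Convexity of $\cosh\sqrt u$ is used, after symmetrization, in \cite[Lemma C.1]{alloc}. We combine that convexity with the chord bound of Hoeffding \cite{hoeffding}, so that neither derivatives nor symmetrization are required.

\section{Problem Setting}

\subsection{Background}
Let $\cX\subset\R^m$ consist of $n$ points, with the Euclidean distance, and let $\cC=\{C_1,\dots,C_k\}$ be a partition of $\cX$. We assume $2\le k\le n$, since there is nothing to recover when $k=1$. The center $\mu_i$ of $C_i$ is its mean, and its radius is $r(C_i)=\max_{x\in C_i}\|x-\mu_i\|$.

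\begin{defn}[Center-based clustering with the $\gamma$-margin property]
The clustering $\cC$ is center-based if every point is nearest to the center of its own cluster. It has the $\gamma$-margin property if $\|y-\mu_i\|>\gamma\, r(C_i)$ for every $i$ and every $y\in\cX\setminus C_i$.
\end{defn}

\subsection{Problem Formulation}
The learner knows $\cX$ and $k$, and must find $\cC$ through queries.

\begin{defn}[Weak Same-cluster Query]
A query $Q(x,y)$ either returns $0$ (not-sure) or is answered. An answer is always correct: it is $1$ if $x$ and $y$ share a cluster and $-1$ otherwise.
\end{defn}

\begin{defn}[Weak Pairwise Cluster-assignment Query]\label{def:assign}
The learner keeps one representative from each of the $h\le k$ clusters discovered so far, and queries a given point $x$ against each of them. An answer $1$ assigns $x$ to the corresponding cluster. If $h<k$ and all $h$ replies are $-1$, then $x$ is assigned to a new cluster and becomes its representative. If $h=k$ and $k-1$ replies are $-1$, then $x$ is assigned to the remaining cluster. Otherwise $x$ is unassigned.
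\end{defn}

This is the procedure of \cite[Appendix B.1]{kg}. Its assignments are correct, and it assigns $x$ whenever the first $\min(h,k-1)$ queries are answered. We index the clusters in order of discovery.

\section{SSAC with Random-Weak Oracles}

\subsection{Random-Weak Oracle}
\begin{defn}[Random-Weak Oracle]\label{def:oracle}
Let $q\in(0,1]$. A $q$ random-weak oracle uses an independent coin $U$, uniform on $[0,1]$, for each query. It answers a query between points of $C_i$ and $C_j$ if $U\le q_{ij}$, where the $q_{ij}\ge q$ are fixed numbers.
\end{defn}

\begin{remark}\label{rem:model}
The definition in \cite{kg} mentions only the bound $1-q$ on the probability of abstaining. The proof there also takes the abstentions to be independent of each other and of which point of a cluster was sampled. Definition \ref{def:oracle} makes this explicit. Without such an assumption the theorem is false (Proposition \ref{prop:bias}).
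\end{remark}

Algorithms \ref{alg:ssac} and \ref{alg:search} are those of \cite{kg}. Samples are drawn with replacement and counted with multiplicity, and $\beta$ is a positive integer. In the last iteration there is no outside point for the search to find, so the remaining points are returned as the last cluster. A search has at most $n$ possible outcomes, and therefore takes at most $L=\lceil\log_2 n\rceil$ steps.

\begin{algorithm}[ht]
\caption{SSAC for Weak Oracles \cite{kg}}\label{alg:ssac}
\begin{algorithmic}[1]
\STATE Set $\cS_1=\cX$ and $r=\lceil k\eta\rceil$.
\FOR{$i=1$ to $k-1$}
\STATE \textbf{Phase 1.} Draw $r$ uniform points of $\cS_i$ and make a cluster-assignment query for each.
\STATE Let $Z_p$ be the largest group of draws assigned to one cluster $C_p$, with ties broken by index. Fail if it is empty. Otherwise let $\mu_p'$ be its mean.
\STATE \textbf{Phase 2.} Obtain a radius $r_i'$ from Algorithm \ref{alg:search}.
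\STATE Output $C_p'=\{x\in\cS_i:\|x-\mu_p'\|<r_i'\}$ and set $\cS_{i+1}=\cS_i\setminus C_p'$.
\ENDFOR
\STATE Output $\cS_k$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Random-Weak BinarySearch \cite{kg}}\label{alg:search}
\begin{algorithmic}[1]
\STATE List $\cS_i$ as $x_1,x_2,\dots$ by increasing distance from $\mu_p'$.
\STATE Bisect to find the first index $j^*$ with $x_{j^*}\notin C_p$. To test a point $x_j$, query it against $\beta$ points drawn from $Z_p$. Fail if none of these queries is answered.
\STATE Return $r_i'=\|x_{j^*}-\mu_p'\|$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\cC$ be a center-based clustering with the $\gamma$-margin property, where $\gamma>1$. Let the oracle be $q$ random-weak, and let $\delta\in(0,1)$. Suppose that
\[
\eta\ge\frac{\log(2k)+\log 2+\log(1/\delta)}{\log\big(1/(1-q^{k-1}+q^{k-1}e^{-(\gamma-1)^2/8})\big)}
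\qquad\text{and}\qquad
\beta\ge\frac{\log(2k)+\log L+\log(1/\delta)}{\log(1/(1-q))},
\]
where any $\beta\ge1$ is allowed if $q=1$. Then Algorithms \ref{alg:ssac} and \ref{alg:search} return $\cC$ with probability at least $1-\delta$.
\end{theorem}

For the proof, we first reveal which cluster each sample lies in and how the oracle's coins fell. This fixes the selected group but leaves its points independent and uniform in their cluster, so their mean concentrates. We then average over the size of the group. Once the mean is accurate, the search can fail only through $\beta$ consecutive abstentions.

\begin{remark}
Theorem 1 of \cite{kg} has $\log(m+1)$ where we have $\log 2$, so its condition on $\eta$ implies ours. In the condition on $\beta$, it writes $\log n$ for the number $L$ of search steps. Proposition \ref{prop:log} shows that the conclusion also holds if this is taken literally, as $\log_2 n$ or $\ln n$ without rounding.
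\end{remark}

\subsection{Comparison to Dimension Dependent Proof}
The original argument deduces a vector inequality from the matrix Hoeffding inequality of Tropp \cite{tropp}, which rests on Lieb's concavity theorem. That inequality has the constant $1/8$ in the exponent. The constant $1/2$ used in \cite{kg} is supplied by the sharper version of Mackey et al.\ \cite[Corollary 4.2]{mackey}, proved with exchangeable pairs and trace inequalities. Here all of this, together with the passage from vectors to matrices, is replaced by the single line \eqref{eq:chord}.

The original argument then analyzes a fixed number of samples from a fixed cluster. To apply the result to the selected cluster, it shares the unassigned samples among the clusters in proportion to the group sizes. These shares are not the true sample counts, and the size of the largest group is not binomial, so this step needs further justification whichever concentration inequality is used. Line \eqref{eq:main} below treats the selected cluster directly.

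\section{Conclusion and Future Work}
The recovery guarantee for random-weak oracles follows from two scalar convexity inequalities, and it does not depend on the dimension. The proof uses the fact that abstentions leave the distribution within a cluster unchanged. It would be interesting to find an equally short analysis for oracles whose abstentions depend on position, where the bias of the sample mean must also be controlled.

\begin{thebibliography}{99}
\bibitem{akb} H. Ashtiani, S. Kushagra and S. Ben-David. Clustering with same-cluster queries. \emph{NIPS}, 2016. arXiv:1606.02404.
\bibitem{bclp} M. Bressan, N. Cesa-Bianchi, S. Lattanzi and A. Paudice. Exact recovery of mangled clusters with same-cluster queries. \emph{NeurIPS}, 2020. arXiv:2006.04675.
\bibitem{hayes} T. P. Hayes. A large-deviation inequality for vector-valued martingales. Manuscript, 2005.
\bibitem{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.
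\bibitem{js} T. Ju\v{s}kevi\v{c}ius and M. \v{S}ileikis. Concentration inequalities for vector-valued martingales. arXiv:2610.31449, 2026.
\bibitem{ks} O. Kallenberg and R. Sztencel. Some dimension-free features of vector-valued martingales. \emph{Probab. Theory Related Fields}, 88:215--247, 1991.
\bibitem{kg} T. Kim and J. Ghosh. Semi-supervised active clustering with weak oracles. arXiv:1709.03202, 2017.
\bibitem{kg2} T. Kim and J. Ghosh. Relaxed oracles for semi-supervised clustering. arXiv:1711.07433, 2017.
\bibitem{alloc} \emph{Learning robust allocations from incomplete payoff matrices}. arXiv:2612.25824, 2026.
\bibitem{mackey} L. Mackey, M. I. Jordan, R. Y. Chen, B. Farrell and J. A. Tropp. Matrix concentration inequalities via the method of exchangeable pairs. \emph{Ann. Probab.}, 42:906--945, 2014.
\bibitem{pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22:1679--1706, 1994.
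\bibitem{tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12:389--434, 2012.
\end{thebibliography}

\appendix

\section{Concentration Inequality for Random Vectors}\label{app:conc}

\begin{lemma}\label{lem:conc}
Let $S=Y_1+\dots+Y_\ell$, where the $Y_i\in\R^m$ are independent, $\E Y_i=0$ and $\|Y_i\|\le1$. Then $P(\|S\|>\epsilon\ell)\le 2e^{-\epsilon^2\ell/2}$ for every $\epsilon>0$.
\end{lemma}

\begin{proof}
Fix a vector $v=sw$ with $s\ge0$ and $\|w\|=1$. The variable $t=\langle w,Y_i\rangle$ lies in $[-1,1]$ and has mean zero, and
\begin{equation}\label{eq:chord}
\|v+Y_i\|^2\le s^2+2st+1=\tfrac{1+t}{2}\,(s+1)^2+\tfrac{1-t}{2}\,(s-1)^2 .
\end{equation}
The function $u\mapsto\cosh(\epsilon\sqrt u)=\sum_{j\ge0}\epsilon^{2j}u^j/(2j)!$ is increasing and convex on $[0,\infty)$. Applying it to \eqref{eq:chord} and taking expectations gives
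\[
\E\cosh(\epsilon\|v+Y_i\|)\le\tfrac12\cosh(\epsilon s+\epsilon)+\tfrac12\cosh(\epsilon s-\epsilon)=\cosh(\epsilon\|v\|)\cosh\epsilon .
\]
Adding the independent $Y_i$ one at a time, we get $\E\cosh(\epsilon\|S\|)\le(\cosh\epsilon)^\ell\le e^{\epsilon^2\ell/2}$. If $\|S\|>\epsilon\ell$, then $\cosh(\epsilon\|S\|)\ge\frac12e^{\epsilon^2\ell}$, so Markov's inequality finishes the proof.
\end{proof}

\section{Proofs and Supplementary Analyses}

\subsection{Proof for Random-Weak Oracles}\label{app:proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\epsilon=(\gamma-1)/2$, $c=\epsilon^2/2$, $a=q^{k-1}$ and $\lambda=1-a+ae^{-c}$. The two hypotheses say that
\[
2\lambda^\eta\le\frac{\delta}{2k}\qquad\text{and}\qquad L(1-q)^\beta\le\frac{\delta}{2k}.
\]
Consider iteration $i$, and condition on any history in which each earlier iteration removed a true cluster. Then $\cS_i$ is a union of clusters.

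\emph{Phase 1.} Let $\ell=|Z_p|$ and $R=r(C_p)$. Call the phase \emph{bad} if $\ell=0$ or $\|\mu_p'-\mu_p\|>\epsilon R$. Reserve $k$ coins of the oracle for the queries about each draw, and condition on these coins and on the cluster of each draw. This determines every reply, hence also $p$ and which draws form $Z_p$. Those $\ell$ draws are still independent and uniform on $C_p$. By Lemma \ref{lem:conc}, applied to the vectors $(z-\mu_p)/R$ for $z\in Z_p$, the phase is bad with conditional probability at most $2e^{-c\ell}$. (This bound is trivial if $\ell=0$ or $R=0$.)

Let $N\sim\mathrm{Binomial}(r,a)$ count the draws whose first $k-1$ coins are all at most $q$. All of these draws are assigned, and $Z_p$ is the largest of at most $k$ groups, so $\ell\ge N/k$. By concavity of $u\mapsto u^{1/k}$, and since $r\ge k\eta$,
\begin{equation}\label{eq:main}
P(\text{bad})\le 2\,\E e^{-cN/k}=2\big(1-a+ae^{-c/k}\big)^r\le 2\big(1-a+ae^{-c}\big)^{r/k}\le2\lambda^\eta .
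\end{equation}

\emph{Phase 2.} If Phase 1 is not bad, then for all $x\in C_p$ and $y\in\cX\setminus C_p$ the margin gives
\[
\|x-\mu_p'\|\le(1+\epsilon)R=(\gamma-\epsilon)R<\|y-\mu_p'\| .
\]
Thus $C_p$ is an initial segment of the sorted list, and $C_p'=C_p$ unless some search step meets $\beta$ abstentions. This has probability at most $L(1-q)^\beta$.

Each iteration is therefore the first to go wrong with probability at most $\delta/k$. Summing over the iterations proves the theorem.
\end{proof}

\subsection{Supplementary Analyses}\label{app:supp}
The proof above gives half of the error budget to each phase. Phase 1 needs less, because later iterations have fewer clusters. The surplus covers the difference between $L$ and $\ln n$.

\begin{prop}\label{prop:log}
Theorem \ref{thm:main} remains true if $L$ is replaced by $\ln n$, and hence also if it is replaced by $\log_2 n$, in the condition on $\beta$.
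\end{prop}

\begin{proof}
Put $\theta=\delta/(4k)$ and $\Lambda=\ln(4k)$. When $j$ clusters remain, we have $\ell\ge N/j$, so the computation in \eqref{eq:main} gives
\[
P(\text{bad})\le2\lambda^{r/j}\le2\theta^{k/j}\le2\theta e^{-\Lambda(k/j-1)}\le2\theta\,(j/k)^\Lambda .
\]
Comparison with an integral gives $\sum_{j=1}^k(j/k)^\Lambda\le1+k/(\Lambda+1)$. Each of the $k-1$ searches fails with probability at most $b_n\delta/k$, where $b_n=\lceil\log_2n\rceil/(2\ln n)$. The total failure probability is thus at most $\delta F$, where
\[
F=\frac1{2k}+\frac1{2+2\ln(4k)}+\Big(1-\frac1k\Big)b_n .
\]
For $n>32$ we have $b_n\le 6/(10\ln2)<0.866$, and $b_n$ decreases on each range $2^{s-1}<n\le2^s$. Evaluating it at $n=2,3,5,9,10,17$ shows that $b_n<0.933$ for all $n\ge2$ and $b_n<0.883$ for $n\ge10$. If $k\ge10$, then $n\ge10$ and $F<0.883+1/(2+2\ln40)<1$. For $k=2,\dots,9$, the bound $b_n<0.933$ shows that $F$ is less than $0.879$, $0.933$, $0.958$, $0.972$, $0.981$, $0.987$, $0.991$ and $0.994$, respectively.
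\end{proof}

Finally, we justify the last sentence of Remark \ref{rem:model}.

\begin{prop}\label{prop:bias}
If the probability of an answer is only required to be at least $q$, and may vary within a cluster, then the failure probability of Algorithm \ref{alg:ssac} can tend to $1$ as $\eta\to\infty$.
\end{prop}

\begin{proof}
On the real line, take the clusters $\{-1,1\}$ and $\{5/2\}$, which have the $2$-margin property. Let the oracle answer queries involving $-1$ independently with probability $q=1/20$, and all other queries with probability $1$. Almost surely, both clusters have representatives after finitely many draws. From then on, $1$ and $5/2$ are always assigned, while $-1$ is assigned with probability $\alpha=1-(19/20)^2$. By the law of large numbers, the first iteration selects $\{-1,1\}$ with probability tending to $1$, and $\mu_p'$ converges in probability to $(1-\alpha)/(1+\alpha)\in(3/4,1)$. For $\mu_p'$ in this interval, the sorted order is $1,\,5/2,\,-1$. No initial segment of this list is a cluster.
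\end{proof}

\end{document}
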